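# An Adaptive Wishart Mechanism That Is Near-Optimal for Every Function of the Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time $(\epsilon,0)$-differentially private mechanism that publishes one positive semidefinite matrix $\hat A$ in place of a $d\times d$ covariance matrix $A$. For every function $f$ and every unitarily invariant norm at once, the error of $f(\hat A)$ is within a polylogarithmic factor of optimal. The comparison is with every private mechanism that takes $A$ as input, even one designed for that function and norm and told the eigenvalues to accuracy $O(\log d/\epsilon)$. We also give an explicit formula for the optimal eigenvector error, up to logarithmic factors. For example, if consecutive eigenvalues are at least $g$ apart, all principal subspaces are published with error $\tilde O(1/(\epsilon g))$, whereas the usual bound is $O(d/(\epsilon g))$. The standard additive mechanisms lose a factor $\tilde\Omega(\sqrt d)$ on such spectra, whatever post-processing follows.

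## 1 Introduction

Many analyses of sensitive data use the records only through their covariance matrix. Principal component analysis (PCA), whitening, inversion and low rank approximation all keep its eigenvectors and change its eigenvalues. Differential privacy (DP) limits what such an analysis reveals about one record (Dwork et al. 2006). We study its pure form, $(\epsilon,0)$-DP.

A curator has two options. She can publish a noisy matrix once and let every analysis use it, which is called input perturbation. Or she can build a separate mechanism for each analysis and pay for privacy each time. Jiang, Xie and Zhang (2016) argued for the first option. They proposed adding Wishart noise, in order to obtain a reusable positive semidefinite (PSD) matrix about as accurate as the specialized PCA mechanisms.

Their proposal raises a general question. *Can one purely private matrix be nearly as good, for each spectral task and each spectrum, as the best mechanism built for that task and spectrum?* We prove that it can. The noise has to be adapted to the matrix at every scale of its spectrum.

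### Related Work

Blum et al. (2005) and Dwork et al. (2014) perturbed the covariance with Gaussian noise under $(\epsilon,\delta)$-DP. For pure DP, Chaudhuri, Sarwate and Sinha (2012) and Kapralov and Talwar (2013) used the exponential mechanism, and Hardt and Price (2014) used a noisy power method.

The Wishart mechanism of Jiang, Xie and Zhang (2016) is not purely private as stated. Its output always dominates $A$ in the PSD order, so adjacent inputs give different supports. This defect is known; see Sarwate (2017) on a parallel proposal. The intended spectral error $O(d/\epsilon)$ was obtained by d'Orsi and Novikov (2025) with nuclear-norm noise. Recently d'Orsi, Novikov and McKelvie (2026) gave one estimator that is optimal up to constants in all Schatten norms. Their result concerns the estimation of $A$ itself, in the worst case over matrices of a given trace.

Several works use more of the spectrum. Amin et al. (2019) and Dong, Liang and Yi (2022) publish eigenvalues and eigenvectors separately, and we use their eigenvalue step. Mangoubi et al. (2022) study private optimization over matrices with prescribed eigenvalues. Sums over eigenvalue gaps appear in the analysis of Gaussian noise by Mangoubi and Vishnoi (2022), and in the asymptotic analysis of the exponential mechanism by Yun and Dudeja (2025). None of these gives one release that competes with the optimum for every task and spectrum. Exact universal optimality is possible for a single count (Ghosh, Roughgarden and Sundararajan 2009), but fails already for histograms (Brenner and Nissim 2010).

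Our algorithm is a private form of spectral divide and conquer with the matrix sign function; see Banks et al. (2020). Private refinement of a covariance estimate over several rounds appears in Kamath et al. (2019). Our lower bounds use packing (Hardt and Talwar 2010) and the van Trees argument (Gill and Levit 1995).

### Contribution and Organization

Our main result is Theorem 4: one PSD release is within $O(\log^4(nd/\beta))$ of optimal for all spectra, all matrix functions and all unitarily invariant norms. Here $n$ is the number of records and $\beta$ is the failure probability. The proof identifies the optimal eigenvector error up to logarithmic factors (Theorems 2 and 3).

Two further results concern PCA. For one prescribed rank, our main subroutine is optimal up to a constant in subspace distance (Theorem 5). Additive noise of the standard kind can be worse by a factor $\tilde\Omega(\sqrt d)$ (Theorem 6), so a better analysis of those mechanisms cannot give Theorem 4.

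Section 2 fixes notation and benchmarks. Section 3 presents the algorithms, Section 4 analyzes them, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

The records $x_1,\dots,x_n\in\mathbb R^d$ have Euclidean norm at most 1. We use the unnormalized covariance
$$A=\sum_i x_ix_i^T=V\Lambda V^T,\qquad \Lambda=\mathrm{diag}(\lambda),\quad \lambda_1\ge\dots\ge\lambda_d .$$
Throughout, $d\ge2$, $0<\epsilon\le1$ and $0<\beta\le1/2$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Omega$ hide powers of $\log(nd/\beta)$.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The Ky Fan norm $\|\cdot\|_{(p)}$ is the sum of the $p$ largest singular values. The symbol $|||\cdot|||$ denotes any unitarily invariant norm. We use three standard facts (Bhatia 1997):

- Such a norm does not increase when we keep only disjoint diagonal blocks.
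- It does not increase when we average entries of a diagonal matrix.
- Domination in all Ky Fan norms implies domination in all such norms.

**Lemma 1.** *Let $P$ be an orthogonal projector of rank $k$. Let $B$ be symmetric with $\|B-(2P-I)\|_2\le e<1$, and let $P'$ be its top-$k$ projector. Then $\|P-P'\|_2\le e$. Moreover, $P'=RPR^T$ for an orthogonal $R$ with*
$$\|R-I\|_2\le\sqrt2\,e,\qquad \|P(R-I)P\|_2\le e^2,\qquad \|(I-P)(R-I)(I-P)\|_2\le e^2 .$$

*Proof.* We have $(I-P)(B-2P+I)P'=(I-P)P'(B+I)$, and $B$ is positive on the range of $P'$. Hence $\|P-P'\|_2=\|(I-P)P'\|_2\le e$. Take for $R$ the direct rotation of Davis and Kahan (1970). It rotates through the principal angles, and its diagonal blocks are symmetric with the cosines of these angles as eigenvalues. ∎

**Definition 1.** A mechanism $\mathcal M$ defined on PSD matrices is *$\epsilon$-DP* if $\Pr[\mathcal M(A)\in S]\le e^\epsilon\Pr[\mathcal M(A')\in S]$ for all events $S$ whenever $A'=A\pm xx^T$ with $\|x\|\le1$.

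Replacing a record then costs at most $2\epsilon$. Suppose that $B,B'$ are PSD and $B'-B$ has rank at most $r$. We can pass from $B$ to $B'$ by adding the positive part of the difference and then removing the negative part, in rank-one steps of norm at most 1. Therefore
$$\Pr[\mathcal M(B)\in S]\le e^{\epsilon r(\|B-B'\|_2+1)}\Pr[\mathcal M(B')\in S].\tag{1}$$

**Definition 2.** A *two-sided Wishart matrix* on an $m$-dimensional space is $Z=W_1-W_2$, where $W_1,W_2$ are independent with law $W_m(m+1,\frac12I)$. Each $W_i$ has the law of $GG^T/2$ for an $m\times(m+1)$ standard Gaussian matrix $G$. Its density is proportional to $e^{-\operatorname{tr}W}\mathbf 1\{W\succ0\}$.

**Definition 3.** Fix a norm. For weights $a\in\mathbb R^d$, a function $f:[0,\infty)\to\mathbb R$ and $\tau\ge0$, let
$$\mathrm{OPT}(\lambda,a)=\inf_{\mathcal M}\ \sup_{U\text{ orthogonal}}\mathbb E\,|||\mathcal M(U\Lambda U^T)-U\,\mathrm{diag}(a)\,U^T|||,$$
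$$\mathrm{OPT}_\tau(\lambda,f)=\inf_{\mathcal M}\ \sup_{B\succeq0,\ \|\lambda(B)-\lambda\|_\infty\le\tau}\mathbb E\,|||\mathcal M(B)-f(B)|||.$$
The infima range over all $\epsilon$-DP mechanisms. These may depend on $\lambda$, the task and the norm, and may take unlimited time.

For example, $a=(1,\dots,1,0,\dots,0)$ is PCA, and $f(y)=(y+1)^{-1/2}$ is regularized whitening.

## 3 Algorithms

Noise on an $m$-dimensional space has spectral norm of order $m/\epsilon$. To separate close eigenvalues, we therefore first confine them to a small subspace.

Algorithm 1 does this near one threshold $\mu$. Each round halves the window around $\mu$ and discards the directions found to lie outside it. Along the way it estimates the sign of $A-\mu I$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Fix a smooth compactly supported $\varphi$ with $\varphi(y)=1/(1-y)$ on $[0,\frac12]$. Given a projector $\Pi$ and a matrix $0\preceq X\preceq I$, write $X$ in blocks for the range of $\Pi$ and its complement, and put
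$$\Gamma_\Pi(X)=X_{11}+X_{12}\,\varphi(X_{22})\,X_{21}.$$
This is a Schur complement, modified so that it is Lipschitz on all such $X$. It has two useful properties:
$$\operatorname{rank}\Gamma_\Pi(X)\le\operatorname{rank}X,\qquad\quad Xu=u,\ \ \|X_{22}\|_2\le\tfrac12\ \Longrightarrow\ \Gamma_\Pi(X)\,\Pi u=\Pi u.\tag{2}$$
The first holds because $(X_{11}\ X_{12})$ is a left factor of $\Gamma_\Pi(X)$. The second follows from $u_2=(I-X_{22})^{-1}X_{21}u_1$. Thus an earlier error in $\Pi$ causes no new bias in the next round.

---

**Algorithm 1: Cut**

**Input:** $A$; a public projector $\Pi$; public estimates $(\hat\lambda_i)_{i\in K}$; a threshold $\mu$ distinct from them; a radius $T$; parameters $\epsilon',\beta'$.

1. Put $M=A-\mu I$, $t_j=2^{-j}T$ and $\hat g=\min_{i\in K}|\hat\lambda_i-\mu|$. Let $m\ge0$ be least with $t_m\le\hat g$.
2. For $0\le j\le m$, put
$$N_j=\#\{i\in K:|\hat\lambda_i-\mu|<4t_j\},\qquad u_j=\log(8/\beta')+m-j,\qquad h_j=\frac{N_j+u_j}{t_j}.$$
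Let $h=\sum_jh_j$ and $\epsilon_j=\epsilon'\sqrt{h_j/h}$.
3. Put $\Pi_0=\Pi$. For $j=0,\dots,m$, draw independent two-sided Wishart matrices $Z_j,Z_j'$ on the range of $\Pi_j$, and publish
$$Y_j=\Pi_j\operatorname{sign}(M)\big[\chi(M/(8T))-\chi(M/t_{j+1})\big]\Pi_j+\frac{Z_j}{\epsilon_jt_j},$$
$$S_j=\Gamma_{\Pi_j}\big(\chi(M/t_j)\big)+\frac{Z_j'}{\epsilon_jt_j}.$$
If $j<m$, let $\Pi_{j+1}$ project onto the eigenvectors of $S_j$ with eigenvalue above $\frac12$. Put $\Pi_{m+1}=0$.

**Output:** $\hat J=\sum_{j=0}^m(Y_j-\Pi_{j+1}Y_j\Pi_{j+1})$.

---

The difficulty of a threshold is measured by
$$\hat H(\mu)=\sum_{i\in K}\frac1{|\hat\lambda_i-\mu|}+\frac{\log(22/\beta')}{\hat g}.$$
Algorithm 2 cuts the spectrum recursively at easy thresholds. For an interval of indices $K$, let $w_K=\max_K\lambda_i-\min_K\lambda_i$, and define $\hat w_K$ from $\hat\lambda$ in the same way. The constant $C_1\ge1$ comes from Lemma 3 below, and $C_2=2\cdot10^5C_1$.

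---

**Algorithm 2: Adaptive Wishart mechanism**

**Input:** $A$, $\epsilon$, $\beta$.

1. Add independent $\mathrm{Lap}(2/\epsilon)$ noise to the eigenvalues. Sort the results and replace negative ones by zero, obtaining $\hat\lambda$.
2. Put $L=\lceil\log_{3/2}(2+\epsilon\hat w_{[d]})\rceil$, $\ell=\log(44d/\beta)$, $\kappa=16C_2L^2\ell$, $\epsilon'=\epsilon/(10C_1L)$ and $\beta'=\beta/(2d)$.
3. Starting from $K=[d]$ and $\Pi_K=I$, process each node $K$ as follows.
   - If $\hat w_K\le\kappa|K|/\epsilon$, then $K$ is a *leaf*. Let $(\hat v_i)_{i\in K}$ be a uniformly random orthonormal basis of the range of $\Pi_K$.
   - Otherwise $K$ is *split*. Divide the middle third of $[\min_K\hat\lambda_i,\max_K\hat\lambda_i]$ into $2|K|$ equal open cells. Among the centers of cells containing no $\hat\lambda_i$, choose $\mu_K$ to minimize $\hat H$. Run Algorithm 1 with $\Pi_K$, $\mu_K$ and $T_K=\hat w_K/4$.
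   - The children of a split node are $K^+=\{i\in K:\hat\lambda_i>\mu_K\}$ and $K^-=K\setminus K^+$. Let $\Pi_{K^+}$ be the top-$|K^+|$ projector of $\hat J$ within the range of $\Pi_K$, and let $\Pi_{K^-}=\Pi_K-\Pi_{K^+}$.

**Output:** $\hat V=(\hat v_1,\dots,\hat v_d)$ and $\hat A=\hat V\,\mathrm{diag}(\hat\lambda)\,\hat V^T$.

---

The output is always PSD. There are fewer than $d$ cuts. Each has $O(\log d)$ rounds, because $\hat g\ge\hat w_K/(12|K|)$. We count exact real operations, with $O(d^3)$ for an eigendecomposition. The total is $O(d^4\log d)$, and no Markov chain is needed.

## 4 Analysis

### 4.1 Privacy guarantee

A single Wishart matrix hides a change in one direction of the PSD order. The difference of two hides both directions, just as the difference of two exponential variables is a Laplace variable.

**Lemma 2.** *The density $p$ of a two-sided Wishart matrix in dimension $m$ satisfies $p(Y)\le e^{\|\Delta\|_*}p(Y+\Delta)$ for all symmetric $Y,\Delta$. Also, $\Pr[\|Z\|_2>6(m+u)]\le2e^{-u}$ for $u\ge0$.*

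*Proof.* The Wishart density $q$ satisfies $q(W)\le e^{\operatorname{tr}B}q(W+B)$ for all symmetric $W$ and all $B\succeq0$. Split $\Delta=\Delta_+-\Delta_-$ into positive and negative parts. Then
$$p(Y)=\int q(Y+W)q(W)\,dW\le e^{\|\Delta\|_*}\int q(Y+W+\Delta_+)\,q(W+\Delta_-)\,dW=e^{\|\Delta\|_*}p(Y+\Delta).$$
For the tail, note that $\|Z\|_2\le\max_i\|W_i\|_2$. Except with probability $e^{-u}$, we have $\|G\|_2\le\sqrt m+\sqrt{m+1}+\sqrt{2u}$ (Davidson and Szarek 2001). ∎

In particular, $A+Z/\epsilon$ is $\epsilon$-DP and has spectral error $O(d/\epsilon)$. This repairs the original Wishart mechanism.

The next lemma shows that the budgets of the rounds of a cut add in squares. It also shows that a record pays mainly for its weight near the threshold. The proof is in Appendix A.

**Lemma 3.** *Let $\|x\|\le1$. Let $\nu_s$ be the measure that puts mass $\langle x,v\rangle^2$ at $y$ for each eigenpair $(y,v)$ in an orthonormal eigenbasis of $A+sxx^T$. For all public inputs and every transcript of Algorithm 1, the absolute log-likelihood ratio between $A$ and $A+xx^T$ is at most*
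$$C_1\epsilon'\int_0^1\!\!\int\frac{d\nu_s(y)}{1+(y-\mu)^2/T^2}\,ds .$$

**Theorem 1.** *Algorithm 2 is $\epsilon$-DP.*

*Proof.* Adding $xx^T$ lowers no eigenvalue and raises their sum by at most 1. So Step 1 is $\epsilon/2$-DP. Its output determines the tree, the thresholds and the radii.

Put a split node in class $i$ if $\hat w_K/\hat w_{[d]}\in((2/3)^{i+1},(2/3)^i]$. Split nodes have $\epsilon\hat w_K>1$, so there are at most $L$ classes. A child is at most $2/3$ as wide as its parent. Hence each root-to-leaf path has at most one split node in each class, and nodes in the same class occupy disjoint intervals.

Within class $i$, write $w=(2/3)^i\hat w_{[d]}$. The thresholds are at least $4w/9$ apart, and the radii are at most $w/4$. Summing over the classes gives, for every real $y$,
$$\sum_{K\text{ split}}\frac1{1+(y-\mu_K)^2/T_K^2}\le L\cdot2\sum_{k\ge0}\frac1{1+k^2}\le5L .$$
Each $\nu_s$ has mass at most 1. By Lemma 3, the total loss of the cuts along any transcript is at most $5LC_1\epsilon'=\epsilon/2$. Everything else is post-processing. ∎

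### 4.2 Utility guarantee

#### General framework

For an interval of indices $K$, define
$$\theta_K=\min\Big\{1,\frac{|K|}{\epsilon w_K}\Big\},$$
with $\theta_K=1$ if $w_K=0$. Privacy hides rotations of this angle among the eigenvectors indexed by $K$.

Such a rotation matters to a task only insofar as its weights vary on $K$. Given $a\in\mathbb R^d$, let $\bar a_K$ be its mean on $K$. Let $D_K$ be diagonal, with entries $a_i-\bar a_K$ on $K$ and zero elsewhere. Define
$$\Psi(\lambda,a)=\max_{\mathcal K}\ \Big|\Big|\Big|\sum_{K\in\mathcal K}\theta_KD_K\Big|\Big|\Big|,$$
where $\mathcal K$ ranges over families of disjoint intervals of indices. From now on, $\tau=(2/\epsilon)\log(2d/\beta)$.

**Theorem 2.** *With probability at least $1-\beta$, Algorithm 2 has $\|\hat\lambda-\lambda\|_\infty\le\tau$ and, for all $a$ and all unitarily invariant norms,*
$$|||\hat V\,\mathrm{diag}(a)\,\hat V^T-V\,\mathrm{diag}(a)\,V^T|||\le C\log^3(nd/\beta)\,\Psi(\lambda,a).$$

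**Theorem 3.** *For all $\lambda$, $a$ and all unitarily invariant norms,*
$$\mathrm{OPT}(\lambda,a)\ge c\,\Psi(\lambda,a)/\log(2d).$$
*The same bound holds for private algorithms that see the individual records, if the supremum ranges over all datasets, of any size, with covariance $U(\Lambda+\sigma I)U^T$ for some $\sigma\ge0$.*

The error in Theorem 2 never exceeds $2|||D_{[d]}|||\le2n\Psi$. So with $\beta=1/(2n)$ its bound also holds in expectation, and $\Psi$ determines $\mathrm{OPT}$ up to logarithmic factors. Accounting for the eigenvalue errors gives our main result.

**Theorem 4 (one release for all spectral tasks).** *For every $A$, with probability at least $1-\beta$, the output of Algorithm 2 satisfies*
$$|||f(\hat A)-f(A)|||\le C\log^4(nd/\beta)\,\mathrm{OPT}_\tau(\lambda,f),$$
$$|||\hat V\,\mathrm{diag}(a)\,\hat V^T-V\,\mathrm{diag}(a)\,V^T|||\le C\log^4(nd/\beta)\,\mathrm{OPT}(\lambda,a),$$
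*simultaneously for all functions $f$, all weights $a$ and all unitarily invariant norms.*

No eigenvalue gap is assumed, and $f$ need not be continuous. The analyst may choose the task after seeing the release.

#### Top-$k$ subspace closeness

Let $P$ be the top-$k$ projector of $A$, and suppose $\lambda_k>\lambda_{k+1}$. Input perturbation and the Davis–Kahan theorem give spectral error $O(d/(\epsilon(\lambda_k-\lambda_{k+1})))$. The quantity that actually governs the error is
$$H_k(\lambda)=\sum_{i=1}^d\frac1{|\lambda_i-\mu_*|},\qquad \mu_*=\frac{\lambda_k+\lambda_{k+1}}2 .$$
An interval containing $k$ and $k+1$ has $|K|/w_K\le H_k$. So Theorem 2 gives error $\tilde O(H_k/\epsilon)$ for all $k$ at once. For one prescribed $k$, the logarithms can be removed.

**Theorem 5.** *There is an $\epsilon$-DP mechanism, using one call of Algorithm 1, such that for every $A$,*
$$\mathbb E\|\hat P-P\|_2\le C\min\{1,H_k(\lambda)/\epsilon\}.$$
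*Conversely, fix $\lambda$. Every $\epsilon$-DP mechanism has expected error at least $c\min\{1,H_k(\lambda)/\epsilon\}$ on some PSD matrix $B$ with*
$$\tfrac12(\lambda_i-\lambda_j)\le\lambda_i(B)-\lambda_j(B)\le\lambda_i-\lambda_j\qquad(i\le k<j).$$

Such a $B$ has $H_k(\lambda(B))\le4H_k(\lambda)$, so the two bounds match.

The next theorem applies to Laplace, nuclear-norm and two-sided Wishart input perturbation.

**Theorem 6.** *Let $Z$ be independent of $A$, with a density on symmetric matrices, or on all $d\times d$ matrices, whose logarithm is $\epsilon$-Lipschitz in nuclear norm. For every $\lambda$, any estimator of $P$ from $A+Z$ has expected spectral error at least*
$$\frac18\min\Big\{1,\frac{\sqrt d}{\epsilon(\lambda_k-\lambda_{k+1})}\Big\}$$
*on some matrix with spectrum $\lambda$.*

**Table 1.** Spectral error of the top-$k$ projector when consecutive eigenvalues are $g$ apart. All entries are truncated at 1.

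| Approach | Error |
|---|---|
| Laplace noise with Davis–Kahan | $O(d^{3/2}/(\epsilon g))$ |
| Nuclear-norm or two-sided Wishart noise with Davis–Kahan | $O(d/(\epsilon g))$ |
| Any noise in Theorem 6, any post-processing | $\Omega(\sqrt d/(\epsilon g))$ |
| Algorithm 2, all $k$ at once | $\tilde O(1/(\epsilon g))$ |
| Theorem 5, one $k$ | $\Theta(\log d/(\epsilon g))$ |

#### Low rank approximation and inversion

In spectral norm, $\Psi$ is within a factor 2 of $\max_K\theta_K(\max_Ka_i-\min_Ka_i)$. Let $A_k$ and $\hat A_k$ be the rank-$k$ truncations. Taking $a=\lambda$, and then $a=(\lambda_1,\dots,\lambda_k,0,\dots,0)$, gives
$$\|A-\hat A_k\|_2\le\lambda_{k+1}+\tilde O(d/\epsilon),\qquad\|A_k-\hat A_k\|_2\le\tilde O\Big(\frac{d+\lambda_{k+1}H_k}{\epsilon}\Big).$$
The first bound has the $k$-free form sought by Jiang, Xie and Zhang. If $\lambda_d\ge2\tau$, the same release satisfies
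$$\|\hat A^{-1}-A^{-1}\|_2\le\tilde O\Big(\max_{i\le j}\frac{j-i+1}{\epsilon\lambda_i\lambda_j}\Big).$$
The usual perturbation bound is $O(d/(\epsilon\lambda_d^2))$, and it requires $\lambda_d\ge Cd/\epsilon$.

## 5 Concluding Remarks

For spectral tasks under pure DP, publishing one reusable PSD matrix costs only logarithmic factors over a specialized mechanism. The privacy cost of an eigenvector is governed by the density of eigenvalues around it at each scale.

We have not determined the smallest possible power of the logarithm, and our constants are not tuned. Our main benchmark consists of mechanisms whose input is the covariance matrix. Theorem 3 extends to algorithms that see the records only when the spectrum may be shifted and $n$ is unrestricted. At a fixed $n$, algorithms that exploit additional structure in the records may do better.

## References

- Aleksandrov, A., and Peller, V. 2016. Operator Lipschitz functions. *Russian Math. Surveys* 71.
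- Amin, K.; Dick, T.; Kulesza, A.; Muñoz Medina, A.; and Vassilvitskii, S. 2019. Differentially private covariance estimation. *NeurIPS*.
- Banks, J.; Garza-Vargas, J.; Kulkarni, A.; and Srivastava, N. 2020. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *FOCS*.
- Bhatia, R. 1997. *Matrix Analysis*. Springer.
- Blum, A.; Dwork, C.; McSherry, F.; and Nissim, K. 2005. Practical privacy: the SuLQ framework. *PODS*.
- Brenner, H., and Nissim, K. 2010. Impossibility of differentially private universally optimal mechanisms. *FOCS*.
- Chaudhuri, K.; Sarwate, A.; and Sinha, K. 2012. Near-optimal differentially private principal components. *NIPS*.
- Davidson, K., and Szarek, S. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Davis, C., and Kahan, W. 1970. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.
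- Dong, W.; Liang, Y.; and Yi, K. 2022. Differentially private covariance revisited. arXiv:2205.14324.
- d'Orsi, T., and Novikov, G. 2025. On purely private covariance estimation. arXiv:2510.26717.
- d'Orsi, T.; Novikov, G.; and McKelvie, W. 2026. Settling pure differentially private covariance estimation. arXiv:2612.11336.
- Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.
- Dwork, C.; Talwar, K.; Thakurta, A.; and Zhang, L. 2014. Analyze Gauss. *STOC*.
- Ghosh, A.; Roughgarden, T.; and Sundararajan, M. 2009. Universally utility-maximizing privacy mechanisms. *STOC*.
- Gill, R., and Levit, B. 1995. Applications of the van Trees inequality. *Bernoulli* 1.
- Hardt, M., and Price, E. 2014. The noisy power method. *NIPS*.
- Hardt, M., and Talwar, K. 2010. On the geometry of differential privacy. *STOC*.
- Jiang, W.; Xie, C.; and Zhang, Z. 2016. Wishart mechanism for differentially private principal components analysis. *AAAI*; arXiv:1511.05680.
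- Kamath, G.; Li, J.; Singhal, V.; and Ullman, J. 2019. Privately learning high-dimensional distributions. *COLT*.
- Kapralov, M., and Talwar, K. 2013. On differentially private low rank approximation. *SODA*.
- Mangoubi, O., and Vishnoi, N. 2022. Re-analyze Gauss. arXiv:2211.06418.
- Mangoubi, O.; Wu, Y.; Kale, S.; Thakurta, A.; and Vishnoi, N. 2022. Private matrix approximation and geometry of unitary orbits. arXiv:2207.02794.
- Sarwate, A. 2017. Retraction for "Symmetric matrix perturbation for differentially-private principal component analysis." Online note.
- Yun, Y., and Dudeja, R. 2025. High-dimensional asymptotics of differentially private PCA. arXiv:2511.07270.

## Appendix A: Proof of privacy guarantee

We localize the classical Fourier argument for operator Lipschitz functions (see Aleksandrov and Peller 2016). Write $D\psi(M)[E]$ for the derivative of $\psi(M)$ in the direction $E$.

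**Lemma 4.** *Let $\psi$ be smooth and compactly supported. Let $M,E$ be symmetric, and put $R=(M+\mathrm iI)^{-1}$.*

*(a) We have $\|D\psi(M)[E]\|_*\le C_\psi\|RER\|_*$. In particular, $M\mapsto\psi(M)$ is $C_\psi$-Lipschitz in nuclear norm.*

*(b) Suppose $\psi$ is constant on $[-\frac14,\frac14]$. Let $x_1$ be the component of $x$ along eigenvectors of $M$ with eigenvalues outside this interval. Then $\|D\psi(M)[xx^T]\|_*\le2C_\psi\|Rx\|\,\|Rx_1\|$.*

*Proof.* The substitution $u=(y-\mathrm i)/(y+\mathrm i)$ turns $\psi$ into a smooth function on the unit circle. Hence $\psi(M)=\sum_{k\in\mathbb Z}c_kU^k$, where $U=I-2\mathrm iR$ is unitary and $\sum|kc_k|<\infty$. The derivative of $U$ is $2\mathrm iRER$. The derivative of $U^k$ is a sum of $|k|$ copies of this matrix, each multiplied on both sides by unitaries. This proves (a), with $C_\psi=2\sum|kc_k|$.

For (b), put $x_0=x-x_1$. In an eigenbasis of $M$, the derivative multiplies the entries of $E$ by the divided differences of $\psi$ (Bhatia 1997, Chapter V). Therefore $D\psi(M)[x_0x_0^T]=0$. Apply (a) to $xx^T-x_0x_0^T=xx_1^T+x_1x_0^T$, and use $\|Rx_0\|\le\|Rx\|$. ∎

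### Proof of Lemma 3

Fix the transcript, and hence all the projectors $\Pi_j$. By Lemma 2, a release in round $j$ contributes at most $\epsilon_jt_j$ times the nuclear-norm change of its noiseless part. We bound these changes along the path $M_s=A+sxx^T-\mu I$.

Let $\psi(y)=\operatorname{sign}(y)(\chi(y)-\chi(2y))$. The noiseless part of $Y_j$ is the compression by $\Pi_j$ of $\sum_{i=-3}^j\psi(M_s/t_i)$. Compression does not increase the nuclear norm. By Lemma 4(a), $\Gamma_{\Pi_j}$ is Lipschitz in nuclear norm on $\{0\preceq X\preceq I\}$, with constant $1+2\|\varphi\|_\infty+C_\varphi$.

For $i\ge-3$ define, as functions of $s$,
$$\alpha_i^2=\int\frac{d\nu_s(y)}{1+(y-\mu)^2/t_i^2},\qquad\gamma_i^2=\int_{|y-\mu|>t_i/4}\frac{d\nu_s(y)}{1+(y-\mu)^2/t_i^2}.$$
Both $\chi$ and $\psi$ satisfy the hypothesis of Lemma 4(b). So the $s$-derivatives of $\chi(M_s/t_i)$ and $\psi(M_s/t_i)$ have nuclear norm at most $C\alpha_i\gamma_i/t_i$. The total loss is therefore at most
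$$C\int_0^1\sum_{j=0}^m\epsilon_j\sum_{i=-3}^j2^{i-j}\alpha_i\gamma_i\;ds.\tag{3}$$

We have $\alpha_i\le8\alpha_0$. For $\rho>0$, summing a geometric series gives
$$\sum_{i\ge-3:\ t_i<4\rho}\frac1{1+\rho^2/t_i^2}\le\frac43\min\Big\{16,\frac{64T^2}{\rho^2}\Big\}\le\frac C{1+\rho^2/T^2}.$$
Hence $\sum_i\gamma_i^2\le C\alpha_0^2$. Also $\sum_j\epsilon_j^2=\epsilon'^2$, and convolution with $(2^{-k})_{k\ge0}$ has norm at most 2 on $\ell_2$. By Cauchy–Schwarz, the integrand in (3) is at most $C\epsilon'\alpha_0^2$. ∎

## Appendix B: Proof of utility guarantee

Let $P_K$ project onto the columns of $V$ indexed by $K$.

**Lemma 5 (accuracy of one cut).** *Suppose the inputs of Algorithm 1 satisfy:*

1. *$|\hat\lambda_i-\mu|\le2|\lambda_i-\mu|$ and $|\hat\lambda_i-\mu|<4T$ for $i\in K$;*
2. *$|\lambda_i-\mu|\ge T$ for $i\notin K$;*
3. *$\operatorname{rank}\Pi=|K|$ and $\|(I-\Pi)P_K\|_2\le\frac12$.*

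*Let $J=\operatorname{sign}(M)\chi(M/(8T))$. If $v\ge1$ and $\eta:=288v\hat H(\mu)/\epsilon'\le1$, then $\|\hat J-\Pi J\Pi\|_2\le\eta$ with probability at least $1-\beta'^v$.*

*Proof.* Summing geometric series gives
$$\sum_j\frac{N_j}{t_j}\le\sum_{i\in K}\frac8{|\hat\lambda_i-\mu|},\qquad\sum_j\frac{u_j}{t_j}\le\frac{2\log(8/\beta')+2}{t_m}.$$
Since $t_m>\hat g/4$, we get $h\le8\hat H(\mu)$. Put $\zeta_j=6vh_j/\epsilon_j$. Then
$$\Big(\sum_j\zeta_j^2\Big)^{1/2}=\frac{6vh}{\epsilon'}\le\frac\eta6.$$

By Lemma 2, all of $Z_j,Z_j'$ have norm at most $6(\operatorname{rank}\Pi_j+vu_j)$, except with probability $\sum_j4e^{-vu_j}\le\beta'^v$. Assume this event. Whenever $\operatorname{rank}\Pi_j\le N_j$, both noise terms of round $j$ then have norm at most $\zeta_j$.

Let $E_j$ be the spectral projector of $M$ for $(-t_j,t_j)$, and let $Q_j=\Pi_j-\Pi_{j+1}$. Hypotheses 1 and 2 give $E_j\preceq P_K$, $\operatorname{rank}E_j\le N_{j+1}$ and $E_{m+1}=0$. We prove by induction that
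$$\operatorname{rank}\Pi_j\le N_j,\qquad\|Q_jE_{j+1}\|_2\le2\zeta_j\qquad(0\le j\le m).\tag{4}$$
The rank bound holds for $j=0$ because $N_0=|K|$. The second bound is trivial for $j=m$.

Take $j<m$. Assume the rank bound for $j$ and the second bound for all $i<j$. Put $X=\chi(M/t_j)$, so that $0\preceq X\preceq E_j$. Since $I-\Pi_j=(I-\Pi)+\sum_{i<j}Q_i$ is an orthogonal sum,
$$\|X_{22}\|_2\le\|(I-\Pi_j)E_j\|_2^2\le\frac14+4\sum_{i<j}\zeta_i^2\le\frac12 .$$
Every $u$ in the range of $E_{j+1}$ has $Xu=u$. By (2), $\|(I-S_j)\Pi_ju\|\le\zeta_j\|u\|$. The range of $Q_j$ is invariant under $S_j$, and $I-S_j\succeq\frac12I$ there. Hence $\|Q_ju\|\le2\zeta_j\|u\|$.

By (2) and Weyl's inequality, $S_j$ has at most $\operatorname{rank}E_j\le N_{j+1}$ eigenvalues above $\frac12$. This completes the induction.

Now let $\Delta_j=Y_j-\Pi_jJ\Pi_j$. It equals the noise term minus $\Pi_j\operatorname{sign}(M)\chi(M/t_{j+1})\Pi_j$. The matrix $\operatorname{sign}(M)\chi(M/t_{j+1})$ is a contraction whose range lies in that of $E_{j+1}$. So (4) gives $\|Q_j\Delta_j\|_2\le3\zeta_j$. Telescoping gives
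$$\hat J-\Pi J\Pi=\sum_jQ_j\Delta_j+\sum_j\Pi_{j+1}\Delta_jQ_j .$$
The $Q_j$ are mutually orthogonal, so each sum has norm at most $3(\sum_j\zeta_j^2)^{1/2}\le\eta/2$. ∎

### Proof of Theorem 2

With probability at least $1-\beta/2$, all the Laplace variables have absolute value at most $\tau$. Sorting and clipping preserve the bound $\|\hat\lambda-\lambda\|_\infty\le\tau$. Condition on such a $\hat\lambda$. Then $L,\ell\le C\log(nd/\beta)$. We work in the basis $V$, so that $A=\Lambda$.

**Step 1: the thresholds are easy.** Let $K$ be split, with $s=|K|$ and cell length $b=\hat w_K/(6s)$. At least $s$ cells are empty, and their centers are at least $b/2$ from every $\hat\lambda_i$. For fixed $i$, the sum of $1/|\hat\lambda_i-\mu|$ over these centers is at most $(4/b)(1+\log2s)\le4\ell/b$. Averaging over the centers gives $\hat H(\mu_K)\le6\ell/b$. Therefore
$$\frac{288\hat H(\mu_K)}{\epsilon'}\le\eta_K:=\frac{C_2L\ell\,|K|}{\epsilon\hat w_K}\le\frac1{16L},\tag{5}$$
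where the last inequality is the splitting rule.

The splitting rule also gives $b/2\ge\kappa/(12\epsilon)\ge2\tau$, and hence $\tau\le\hat w_K/24$. For $i\in K$, the number $\lambda_i-\mu_K$ therefore has the sign of $\hat\lambda_i-\mu_K$ and at least half its absolute value. Both absolute values are less than $4T_K$. For $i\notin K$, we have $|\lambda_i-\mu_K|\ge\hat w_K/3-\tau\ge T_K$.

Thus hypotheses 1 and 2 of Lemma 5 hold. Moreover, the $K\times K$ block $J_K$ of the diagonal matrix $J$ equals $+1$ on $K^+$ and $-1$ on $K^-$.

**Step 2: errors do not compound.** For each node we construct a $d\times|K|$ matrix $U_K$ whose columns are an orthonormal basis of the range of $\Pi_K$. Start with $U_{[d]}=I$. Let $G_K$ consist of the rows of $U_K$ indexed by $K$, and put $\delta_K=\|G_K-I\|_2$. We prove, going down the tree, that
$$\delta_K\le4\sum_{K'\supsetneq K}\eta_{K'}^2\le\frac1{64L}.\tag{6}$$
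The sum is over the ancestors of $K$. There are at most $L$ of them, so the second inequality follows from (5).

Suppose (6) holds at a split node $K$ and at its ancestors. The least singular value of $G_K$ is at least $1-\delta_K$. Hence the remaining rows of $U_K$ form a matrix of squared norm at most $2\delta_K$, and likewise $\|(I-\Pi_K)P_K\|_2^2\le2\delta_K$. This verifies hypothesis 3. It also gives
$$\|U_K^TJU_K-J_K\|_2\le\|G_K^TJ_KG_K-J_K\|_2+2\delta_K\le4\delta_K .$$
By Lemma 5 with $v=1$, except with conditional probability $\beta'$,
$$\|U_K^T\hat JU_K-J_K\|_2\le e_K:=\eta_K+4\delta_K\le\tfrac18 .$$

Let $R_K$ be the rotation given by Lemma 1, and define $(U_{K^+}\ U_{K^-})=U_KR_K$. The matrices $G_{K^\pm}-I$ are the diagonal blocks of $(G_K-I)R_K+(R_K-I)$. Therefore
$$\delta_{K^\pm}\le\delta_K+e_K^2\le\delta_K+32\delta_K^2+2\eta_K^2\le\Big(1+\frac1{2L}\Big)\delta_K+2\eta_K^2 .$$
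Iterating from the root and using $(1+1/(2L))^L\le2$ proves (6) for the children.

All cuts succeed except with probability $d\beta'=\beta/2$. The rest of the proof is deterministic. From (5) and (6),
$$\|R_K-I\|_2\le\sqrt2\,e_K\le\sqrt2\Big(\eta_K+\frac1L\sum_{K'\supsetneq K}\eta_{K'}\Big).\tag{7}$$

**Step 3: comparison with $\Psi$.** At a leaf, write the output basis as $U_KR_K$ with $R_K$ orthogonal. For $0\le j<L$, let $R^{(j)}$ be block diagonal, with blocks $R_K$ for the split nodes of depth $j$ and the identity elsewhere. Define $R^{(L)}$ in the same way from all the leaves. Then $\hat V=R^{(0)}\cdots R^{(L)}$.

Put $D=\mathrm{diag}(a)$. A commutator with $R_K$ is unchanged when we subtract a constant from $a$ on $K$, or replace $R_K$ by $R_K-I$. Hence
$$|||\hat VD\hat V^T-D|||\le\sum_{j=0}^L|||R^{(j)}D-DR^{(j)}|||\le2\sum_{j=0}^L\Big|\Big|\Big|\sum_{K\text{ in }R^{(j)}}\|R_K-I\|_2\,D_K\Big|\Big|\Big|.\tag{8}$$

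A leaf has $w_K\le\kappa|K|/\epsilon+2\tau\le2\kappa|K|/\epsilon$, so $\theta_K\ge1/(2\kappa)$. The term $j=L$ of the last sum is therefore at most $4\kappa\Psi$.

A split node has $w_K\le2\hat w_K$ and $|K|\le\epsilon\hat w_K$, so $\eta_K\le2C_2L\ell\,\theta_K$. Let $B_j=\sum\eta_KD_K$, summed over the split nodes of depth $j$. Then $|||B_j|||\le2C_2L\ell\,\Psi$.

For $i<j$, replace each coefficient $\eta_K$ in $B_j$ by that of the depth-$i$ ancestor of $K$. The resulting matrix is obtained from $B_i$ by subtracting its mean on each split node of depth $j$ and zeroing all other entries. Its norm is thus at most $2|||B_i|||$. By (7), each term $j<L$ of the last sum in (8) is at most $6\sqrt2\,C_2L\ell\,\Psi$.

The total is at most $CL^2\ell\,\Psi$. The event we used depends on neither $a$ nor the norm. ∎

### Proof of Theorem 4

The second inequality follows from Theorems 2 and 3. For the first, take $a_i=f(\lambda_i)$ and note that $\mathrm{OPT}(\lambda,a)\le\mathrm{OPT}_\tau(\lambda,f)$. By the triangle inequality, it remains to bound $|||\mathrm{diag}(\omega)|||$, where $\omega_i=|f(\hat\lambda_i)-f(\lambda_i)|$.

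Fix $\hat\lambda$, and let $N=\lceil\epsilon\tau\rceil\le C\ell$. Divide the segment between $\lambda_i$ and $\hat\lambda_i$ into $N$ equal parts. One part has endpoints $y_i,y_i'$ with $|y_i-y_i'|\le1/\epsilon$ and $|f(y_i)-f(y_i')|\ge\omega_i/N$.

Let $B$ be diagonal, with independent entries uniform on $\{y_i,y_i'\}$. It is PSD, and its sorted spectrum is within $\tau$ of $\lambda$. By (1), changing one entry changes the output probabilities of any $\epsilon$-DP mechanism $\mathcal M$ by a factor at most $e^2$. Therefore
$$\mathbb E\,|(\mathcal M(B)-f(B))_{ii}|\ge\frac{\omega_i}{2e^2N}.$$
Keeping only the diagonal and applying Jensen's inequality gives $|||\mathrm{diag}(\omega)|||\le2e^2N\,\mathrm{OPT}_\tau(\lambda,f)$. ∎

### Proof of the upper bound in Theorem 5

Publish $\hat\lambda_i=\lambda_i+\xi_i$ with independent $\xi_i\sim\mathrm{Lap}(2/\epsilon)$, without sorting. Run Algorithm 1 with
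$$K=[d],\quad\Pi=I,\quad\mu=\frac{\hat\lambda_k+\hat\lambda_{k+1}}2,\quad T=\max_i|\hat\lambda_i-\mu|,\quad\epsilon'=\frac\epsilon{2C_1},\quad\beta'=\frac12.$$
Output the top-$k$ projector of $\hat J$. By Lemma 3, the mechanism is $\epsilon$-DP.

Put $n_i=k-i+1$ for $i\le k$, and $n_i=i-k$ for $i>k$. Then $n_i\le H_k|\lambda_i-\mu_*|$. For $v\ge1$, a union bound gives $|\xi_i|\le4vn_i/\epsilon$ for all $i$, except with probability $e^{-v}$.

Suppose $vH_k/\epsilon\le c$ for a small enough $c$. Then $|\xi_i|$ and $|\mu-\mu_*|$ are at most $|\lambda_i-\mu_*|/8$ for every $i$. The hypotheses of Lemma 5 follow, with $J=2P-I$ and $\hat H(\mu)\le CH_k$. Lemmas 5 and 1 give
$$\Pr\big[\|\hat P-P\|_2>CvH_k/\epsilon\big]\le e^{-v}+2^{-v}.$$
The error never exceeds 1, so for large enough $C$ this also holds when $vH_k/\epsilon>c$. Integrating over $v$ completes the proof. ∎

## Appendix C: Lower bounds

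### Proof of Theorem 3

Fix a family $\mathcal K$ of disjoint intervals and a mechanism. We rotate each block $K\in\mathcal K$ independently, using a finitely supported distribution. Let $\mathcal E_K$ be the $K\times K$ block of the mechanism's error.

**Step 1: a packing.** Let $r\le q$. For a $q\times r$ standard Gaussian matrix, $\mathbb E\|G\|_2\le2\sqrt q$ and $\mathbb E\|G\|_F\ge\sqrt{qr/2}$. So a uniform point of the Frobenius ball of radius $\sqrt r/6$ has expected spectral norm at most $\frac12$. At least half of this ball therefore lies in the spectral unit ball.

Take a maximal subset of the spectral unit ball that is $\gamma\sqrt r$-separated in Frobenius norm. By volume it has at least $\frac12(6\gamma)^{-qr}$ points. This is at least $2e^{16qr}$ for a small absolute constant $\gamma$. Since $\|X\|_F^2\le\|X\|_2\|X\|_*$, the points are $\gamma^2r/2$-separated in nuclear norm. A similar packing is used by d'Orsi, Novikov and McKelvie (2026).

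**Step 2: one block and one rank.** Fix $K$, and write $s=|K|$, $w=w_K$ and $\theta=\theta_K$. Let $a_*$ be a median of $a$ on $K$. Let $b_r^\pm$ be the $r$th largest of the numbers $\max\{\pm(a_i-a_*),0\}$, $i\in K$, with $b_r^\pm=0$ for $r>s$.

Suppose $b_r^+>0$. Let $\mathcal I$ index the $r$ largest weights in $K$, and let $\mathcal J=\{i\in K:a_i\le a_*\}$. Then $q=|\mathcal J|\ge s/2\ge r$. Let $\mathcal X$ be the packing of Step 1, multiplied by $\theta$. For $X\in\mathcal X$, define on the coordinates $\mathcal I\cup\mathcal J$
$$R_X=\begin{pmatrix}I&-X^T\\X&I\end{pmatrix}\begin{pmatrix}(I+X^TX)^{-1/2}&0\\0&(I+XX^T)^{-1/2}\end{pmatrix},$$
and extend it by the identity on the rest of $K$.

This matrix rotates at most $r$ planes, through angles at most $\theta$. Let $\Lambda_K$ be the $K\times K$ block of $\Lambda$. Then $R_X\Lambda_KR_X^T-\Lambda_K$ has rank at most $4r$ and spectral norm at most $\theta w$. By (1), replacing $R_X$ by $I$ changes output probabilities by a factor at most
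$$e^{4r\epsilon(\theta w+1)}\le e^{4r(s+1)}\le e^{16qr},\tag{9}$$
whatever the rotations of the other blocks are.

Next we show that the targets are far apart. Let $F=\mathrm{diag}(a_i-a_*)_{i\in K}$ and $F_X=R_XFR_X^T$, so that the target block is $F_X+a_*I$. For $X\ne X'$, the $(\mathcal J,\mathcal I)$ block of $R_{X'}^TR_X$ is
$$Y=(I+X'X'^T)^{-1/2}(X-X')(I+X^TX)^{-1/2},$$
and so $\|Y\|_*\ge\frac12\|X-X'\|_*$. The same block of $R_{X'}^T(F_X-F_{X'})R_X$ is $YF_{\mathcal I}-F_{\mathcal J}Y$. Since $F_{\mathcal I}\succeq b_r^+I$ and $F_{\mathcal J}\preceq0$, the identity
$$Y=\int_0^\infty e^{tF_{\mathcal J}}(YF_{\mathcal I}-F_{\mathcal J}Y)e^{-tF_{\mathcal I}}\,dt$$
shows that this block has nuclear norm at least $b_r^+\|Y\|_*$. The block has $r$ columns, so
$$\|F_X-F_{X'}\|_{(r)}\ge\gamma^2r\theta b_r^+/4 .$$

Open balls of half this radius around the targets are disjoint. By (9), the probabilities of landing in the correct ball, summed over $X$, total at most $e^{16qr}\le|\mathcal X|/2$. For uniform $X$ we conclude that
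$$\mathbb E\|\mathcal E_K\|_{(r)}\ge c\,\theta\,r\,b_r^+ .$$
Negating $a$ gives the same statement for $b_r^-$.

**Step 3: all ranks and blocks.** In each block, choose a uniform sign and a uniform power of two $r\le d$. If the corresponding $b_r^\pm$ is positive, use the random rotation of Step 2. Otherwise use the identity. For every $p\le s$,
$$\mathbb E\|\mathcal E_K\|_{(p)}\ge\frac{c\,\theta_K}{\log2d}\sum_{r=2^j\le p}r(b_r^++b_r^-)\ge\frac{c\,\theta_K}{\log2d}\|F\|_{(p)}\ge\frac{c\,\theta_K}{2\log2d}\|D_K\|_{(p)} .$$
The last step holds because subtracting the mean at most doubles a Ky Fan norm.

Thus the vector of expected singular values of $\mathcal E_K$ weakly majorizes the singular values of $c\,\theta_KD_K/\log2d$. Concatenating vectors preserves weak majorization. Now keep only the diagonal blocks of the error, and apply Jensen's inequality and Ky Fan domination. The expected error is at least $c\,|||\sum_K\theta_KD_K|||/\log2d$. Maximizing over $\mathcal K$ proves the first claim.

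**Step 4: algorithms that see the records.** Only finitely many block rotations $R$ occur. For each one, write
$$R\Lambda_KR^T-\Lambda_K=\sum_{x\in S_R^+}xx^T-\sum_{x\in S_R^-}xx^T,$$
using at most $4r(\theta w+1)$ vectors of norm at most 1. Form a base dataset that contains a separate copy of every $S_R^-$. Add further records so that its covariance is $\Lambda+\sigma I$, which is possible for large $\sigma$.

To rotate a block by $R$, insert $S_R^+$ and delete $S_R^-$. Group privacy for records then gives (9), which was our only use of privacy. ∎

### Proof of the lower bound in Theorem 5

Suppose first that the indices $j>k$ contribute at least half of $H_k$. Put $g_j=(\lambda_k-\lambda_j)/2$ for $j>k$, $G=\mathrm{diag}(g_j)$ and $H=\sum_{j>k}1/g_j$. Then $H\ge H_k/2$. For $z\in\mathbb R^{d-k}$ with $\|z\|\le1$, let
$$N_z=(-z\ \ I),\qquad B_z=\mathrm{diag}(\lambda_1,\dots,\lambda_{k-1})\oplus(\lambda_kI-N_z^TGN_z).$$
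The nonzero eigenvalues of $N_z^TGN_z$ are those of $G^{1/2}(I+zz^T)G^{1/2}$. In increasing order they lie in the intervals $[g_j,2g_j]$. Hence $B_z$ is PSD and satisfies the condition of the theorem.

The top-$k$ projector $P_z$ of $B_z$ projects onto the first $k-1$ coordinates and the vector $(1,z)$. The formula for $Y$ above, with $r=1$, gives $\|P_z-P_{z'}\|_2\ge\|z-z'\|/2$. Choosing $P_{\hat z}$ nearest to the output $\hat P$ therefore gives $\|\hat z-z\|\le4\|\hat P-P_z\|_2$.

The difference $B_z-B_{z'}$ has rank at most 2 and spectral norm at most $3\|G(z-z')\|$. Let $p_z(y)$ be the output density on $B_z$, relative to the output law on $B_0$. By (1), almost everywhere,
$$|\log p_z-\log p_{z'}|\le6\epsilon\|G(z-z')\|+2 .$$
Define $q_z(y)=\inf_{z'}p_{z'}(y)\,e^{6\epsilon\|G(z-z')\|}$, with $z'$ ranging over a countable dense subset of the unit ball. For each $z$ we have $e^{-2}p_z\le q_z\le e^2p_z$ almost everywhere. Also, $\log q_z(y)$ is Lipschitz in $z$, with $\|G^{-1}\nabla_z\log q_z\|\le6\epsilon$.

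Let $\rho_j^2=1/(g_jH)$, so that $\sum_j\rho_j^2=1$. Take the prior density
$$\omega(z)=\prod_j\rho_j^{-1}\cos^2\Big(\frac{\pi z_j}{2\rho_j}\Big),\qquad|z_j|\le\rho_j.$$
Its $j$th factor has Fisher information $\pi^2/\rho_j^2$. Hence $\mathbb E_\omega\|G^{-1}\nabla\log\omega\|^2=\pi^2H^2$.

The prior vanishes on the boundary of its box. Integrating by parts in $z$, and then integrating over $y$, gives
$$e^{-2}H\le H\iint\omega q=\iint\big\langle\hat z-z,\ G^{-1}\nabla_z(\omega q)\big\rangle\le e^2(6\epsilon+\pi H)\sup_z\mathbb E_z\|\hat z-z\| .$$
This proves the bound in the first case.

If the indices $i\le k$ contribute at least half of $H_k$, put $g_i=(\lambda_i-\lambda_{k+1})/2$ for $i\le k$. Use the block $\lambda_{k+1}I+N_z^TGN_z$ on the coordinates $k+1,k,\dots,1$, and apply the same argument to $I-P$. ∎

### Proof of Theorem 6

Let $g=\lambda_k-\lambda_{k+1}$, and choose $\phi$ with $\sin\phi=\frac12\min\{1,\sqrt d/(\epsilon g)\}$. Rotate the eigenvectors $k$ and $k+1$ of $U\Lambda U^T$ through the angle $\phi$. The projector changes by $U\Delta U^T$ and the matrix changes by $gU\Delta U^T$. Here $\Delta$ is a fixed traceless symmetric matrix with $\|\Delta\|_2=\sin\phi$ and $\|\Delta\|_F^2=2\sin^2\phi$.

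Let $S$ be the gradient of the log-density at $Z$. The Lipschitz assumption gives $\|S\|_2\le\epsilon$ almost surely. The total variation distance between the two output laws is at most $\frac g2\,\mathbb E_Z|\langle S,U\Delta U^T\rangle|$.

The orthogonal group acts irreducibly on the traceless symmetric matrices, a space of dimension at least $d^2/2$. So for uniformly random $U$,
$$\mathbb E_U\langle S,U\Delta U^T\rangle^2\le\frac{\|S\|_F^2\|\Delta\|_F^2}{d^2/2}\le\frac{4\epsilon^2\sin^2\phi}d .$$
For some $U$, the total variation distance is therefore at most $\epsilon g\sin\phi/\sqrt d\le\frac12$. The two projectors are $\sin\phi$ apart, so on one of the two inputs the expected error is at least $\frac14\sin\phi$. ∎
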